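# Towards Understanding Subspace Match: How Much Stability Is Needed to Find All Simple Matches

Claude

*Autonomous unpublished manuscript*

## Abstract

The subspace match model of Wang et al. (2018) compares two neural networks through groups of neurons whose activation vectors span nearly the same subspace. Every match is a union of simple matches, so the basic computational problem is to list the simple ones. The known general algorithm has a running time exponential in the number of matches it finds. It is known to be polynomial when the activation vectors are $\theta$-strongly linearly independent and have stability factor $2/\sin\theta+1$. We show that the optimal factor is $1/\sin(\theta/2)$. At this factor we list all simple matches in time polynomial in the input and output, even for linearly dependent vectors. In particular, exact matches need no assumption at all. Under linear independence, $O(n^2d)$ arithmetic operations suffice for $n$ neurons and $d$ inputs. For every smaller factor and all small tolerances, there can be exponentially many simple matches, and no output-polynomial algorithm exists unless P = NP.

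## 1 Introduction

Whether separately trained networks learn the same features is a basic question about deep learning (Li et al., 2016). A single similarity score gives only part of the answer, since one also wants to know which neurons of one network correspond to which neurons of the other. When is the smallest correspondence around a neuron unique? When it is not unique, can all of them be found efficiently?

Wang et al. (2018) made these questions precise with the subspace match model. They proved that every match is a union of *simple* matches, and that the simple matches are exactly the *$v$-minimal* matches, as $v$ ranges over the neurons. Their Theorem 13 lists the $N_v$ different $v$-minimal matches in time $L^{O(N_v)}$, where $L$ is the input size. Their Theorem 14 gives $N_v\le1$, and hence polynomial time, under $\theta$-strong linear independence and $(\epsilon,\frac2{\sin\theta}+1)$-stability. Later work examined the model as a measure of similarity (Johnson, 2019; Klabunde et al., 2023), but we know of no improvement to either theorem.

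These theorems leave two gaps. First, Wang et al. show that stability cannot be dropped, but the stability factor of their example tends to $1$ as the example grows. For orthonormal vectors, every fixed factor between $1$ and $3$ remained undecided. Second, without linear independence the only general guarantee is $L^{O(N_v)}$, even for exact matches.

We close both gaps. Write
$$\lambda_\theta=\frac1{\sin(\theta/2)}.$$
With stability factor $\lambda_\theta$, lying approximately in a span obeys the axioms of a matroid, and minimal matches can be grown without dead ends. With any smaller factor, matches can simulate arbitrary rules of the form "$a_0$ requires $a_1$ or $a_2$". Our results are the following.

1. **A weaker hypothesis and a stronger conclusion.** We lower the factor from $2/\sin\theta+1$ to $\lambda_\theta$, which is $\sqrt2$ instead of $3$ for orthonormal vectors. We impose the angle condition only on linearly independent subfamilies. We then prove $N_v\le n^k$, where $k$ is the total nullity of the activation vectors (Theorem 6). The case $k=0$ contains Theorem 14 of Wang et al.
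2. **Faster algorithms.** Under the same hypothesis, and unconditionally for exact matches, we replace $L^{O(N_v)}$ by $\mathrm{poly}(L,N_v)$ (Theorem 10). For $k=0$ we find all simple matches in $O(n^2d)$ operations (Theorem 11).
3. **Optimality.** For every $\theta$, the factor $\lambda_\theta$ cannot be lowered. Below it, $N_v$ can be $2^{n/6}$ with $k=0$ (Theorem 9). Output-polynomial enumeration then implies P = NP, and the exponent in $L^{O(N_v)}$ has optimal order under the Exponential Time Hypothesis (Theorem 12).

Two earlier results are important to our proofs. Our enumeration algorithm calls the matroid circuit algorithm of Khachiyan et al. (2006). Our NP-hardness proof uses the reduction with which Babin (2026) settled the enumeration of irreducible closed sets in general closure systems. What we add is the connection of both results to subspace matches, and the exact boundary between the two regimes.

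Section 2 recalls the model. Section 3 describes the matches on each side of the threshold, Section 4 gives the algorithms and their limits, and Section 5 concludes. The proofs are in Appendices A–C.

## 2 Preliminaries

Let $\mathcal X$ and $\mathcal Y$ be two disjoint sets of neurons, called *layers*, with $n$ neurons in total. Each neuron $v$ has an activation vector $\mathbf z_v\in\mathbb R^d$. We write $\mathbf z_T=(\mathbf z_v)_{v\in T}$, and $|\cdot|$ for the Euclidean norm. The span of the empty family is $\{\mathbf 0\}$. An *instance* consists of these vectors and a tolerance $\epsilon\in[0,1)$.

We identify a pair $(X,Y)$, where $X\subseteq\mathcal X$ and $Y\subseteq\mathcal Y$, with the set $X\cup Y$. For a neuron $u$, let $O_u$ be the layer that does not contain $u$.

**Definition 1 (Match; Wang et al., 2018).** A set $S$ of neurons *supports* $u$ if
$$\mathrm{dist}(\mathbf z_u,\mathrm{span}(\mathbf z_{S\cap O_u}))\le\epsilon|\mathbf z_u|.$$
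A *match* is a set that supports each of its members. Matches are *exact* when $\epsilon=0$. A match is *simple* if it is nonempty and is not a union of matches properly contained in it. It is *$v$-minimal* if it is inclusion-minimal among the matches containing $v$.

We use two facts from Wang et al. There is a *maximum match* $S^*$ containing all matches, which is found in polynomial time by repeatedly deleting unsupported neurons. Also, a match is simple if and only if it is $v$-minimal for some $v$. Let $N_v$ be the number of $v$-minimal matches and $N$ the number of simple matches, so that $N_v\le N\le\sum_uN_u$.

**Definition 2 (Strong Linear Independence and Stability; Wang et al., 2018).** Let $\theta\in(0,\pi/2]$ and $\lambda>1$.

1. A family of nonzero vectors is *$\theta$-strongly linearly independent* if nonzero vectors taken from the spans of two disjoint subfamilies always form an angle of at least $\theta$. An instance has this property if both layers do.
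2. An instance is *$(\epsilon,\lambda)$-stable* if $\mathrm{dist}(\mathbf z_u,\mathrm{span}(\mathbf z_T))\notin(\epsilon|\mathbf z_u|,\lambda\epsilon|\mathbf z_u|]$ for every $u$ and every $T\subseteq O_u$.

Call a set $S$ of neurons *independent* if $\mathbf z_{S\cap\mathcal X}$ and $\mathbf z_{S\cap\mathcal Y}$ are each linearly independent. The *nullity* of the instance is
$$k=n-\mathrm{rank}(\mathbf z_{\mathcal X})-\mathrm{rank}(\mathbf z_{\mathcal Y}).$$
The following hypothesis allows $k>0$.

**Definition 3 (Tame Instance).** An instance is *$\theta$-separated* if every linearly independent subfamily of either layer is $\theta$-strongly linearly independent. It is *tame* if, for some $\theta\in(0,\pi/2]$, it is $\theta$-separated and $(\epsilon,\lambda_\theta)$-stable.

There are finitely many subfamilies, so every instance is $\theta$-separated for some $\theta>0$. Stability is vacuous at $\epsilon=0$. Hence **every instance with $\epsilon=0$ is tame**. Every instance covered by Theorem 14 of Wang et al. is tame with $k=0$, because
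$$\frac2{\sin\theta}+1=\frac{\lambda_\theta}{\cos(\theta/2)}+1>\lambda_\theta.$$

In statements about running time, the vectors and $\epsilon$ are rational, and $L$ is their total bit length. An enumeration runs in *incremental polynomial time* if, for every $j\ge1$, within time $\mathrm{poly}(L,j)$ it has either printed $j$ distinct items or printed all items and halted.

## 3 A Theory of Stable Subspace Match

We first show that tame instances have a matroid structure. We then show that this structure is lost as soon as the stability factor drops below $\lambda_\theta$.

### 3.1 Structure of Matches at the Threshold

The constant $\lambda_\theta$ enters through the following inequality.

**Lemma 4 (Half-Angle Lemma).** Let $\mathbf z_I$ be a $\theta$-strongly linearly independent family and let $T_1,T_2\subseteq I$. For every $\mathbf z\in\mathbb R^d$,
$$\mathrm{dist}(\mathbf z,\mathrm{span}(\mathbf z_{T_1\cap T_2}))\le\lambda_\theta\max_{i=1,2}\mathrm{dist}(\mathbf z,\mathrm{span}(\mathbf z_{T_i})).$$
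Consequently, in a tame instance, if two subsets of an independent set both support $u$, then so does their intersection.

The corresponding inequality for two subspaces with Friedrichs angle $\theta$ is known in the study of alternating projections; see Bargetz et al. (2017, Section 3.2) and the references there. We include a proof, which uses the triangle inequality for angles as in Güntürk and Thao (2019, Proposition 2.2).

Lemma 4 concerns only independent sets, but it controls the dependent ones as well.

**Lemma 5 (Extension Lemma).** Let $u$ be a neuron of a tame instance. There is a matroid $M_u$ on $O_u\cup\{u\}$ whose independent sets are

1. the independent sets $T\subseteq O_u$, and
2. the sets $T\cup\{u\}$, where $T\subseteq O_u$ is independent and does not support $u$.

A set $T\subseteq O_u$ spans $u$ in $M_u$ if and only if it supports $u$.

Thus approximate support defines a single-element extension in the sense of Crapo (1965).

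Call a maximal independent subset of $S^*$ a *base pair*. Base pairs describe all minimal matches.

**Theorem 6 (Structure Theorem).** In a tame instance the following hold.

1. Every base pair $B$ is a match. For each $v\in B$ there is a least match $B(v)$ with $v\in B(v)\subseteq B$.
2. If $\mathbf z_v\ne\mathbf 0$, the $v$-minimal matches are exactly the sets $B(v)$, where $B$ ranges over the base pairs containing $v$. If $\mathbf z_v=\mathbf 0$, the only one is $\{v\}$.
3. Every neuron satisfies $N_v\le n^k$.

In particular, $\theta$-strong linear independence and $(\epsilon,\lambda_\theta)$-stability imply $N_v\le1$.

### 3.2 Structure of Matches below the Threshold

**Definition 7 (Rule System).** A *rule system* is a finite list of rules $a_0\to a_1\vee a_2$, where the three variables need not be distinct. Its variables are those occurring in the rules. A set of variables is a *model* if, for each rule, it contains $a_1$ or $a_2$ whenever it contains $a_0$. A model is *$a$-minimal* if it is inclusion-minimal among the models containing $a$.

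Every rule system occurs below the threshold, even when both layers are orthonormal.

**Theorem 8 (Realization Theorem).** Let $\theta\in(0,\pi/2]$ and $1<\lambda<\lambda_\theta$. There is $\epsilon_0=\epsilon_0(\theta,\lambda)>0$ such that the following holds for all $\epsilon\in(0,\epsilon_0)$.

For every system of $m$ rules there is a $\theta$-strongly linearly independent, $(\epsilon,\lambda)$-stable instance with rational vectors and $|\mathcal X|=|\mathcal Y|=d=3m$. Its neurons are partitioned into nonempty groups $G_a$, one for each variable, and its matches are exactly the sets
$$\bigcup_{a\in U}G_a,\qquad U\text{ a model}.$$
For fixed $\theta,\lambda,\epsilon$, the vectors and groups are computable in polynomial time.

For $v\in G_a$, the $v$-minimal matches therefore correspond bijectively to the $a$-minimal models. This gives the optimality of $\lambda_\theta$.

**Theorem 9.** Let $\theta,\lambda,\epsilon$ be as in Theorem 8. For every positive multiple $n$ of $6$, there is a $\theta$-strongly linearly independent, $(\epsilon,\lambda)$-stable instance with $n$ neurons in which some neuron has $N_v=2^{n/6}$.

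**Remark 1.** The bound $\epsilon_0$ does not depend on $n$. So among $\theta$-strongly linearly independent instances, the number of simple matches is at most $n$ at the factor $\lambda_\theta$, and can be exponential at any fixed smaller factor with a fixed tolerance.

## 4 Algorithms

The algorithms of Wang et al. shrink the maximum match. Algorithm 1 instead starts from $\{v\}$ and grows it. At each step it picks an unsupported neuron and tries every minimal way of supporting it.

**Algorithm 1.** Compute $S^*$ and fix an order of the neurons. If $v\in S^*$, call $\mathrm{grow}(\{v\})$, where $\mathrm{grow}(S)$ does the following.

1. If $S$ is a match, print $S$ and return.
2. Let $u$ be the first member of $S$ that $S$ does not support.
3. For each inclusion-minimal $A\subseteq(S^*\cap O_u)\setminus S$ such that $S\cup A$ supports $u$, call $\mathrm{grow}(S\cup A)$.

By Lemma 5, the sets in Step 3 come from circuits in a minor of $M_u$. We generate them one at a time, as they are needed, using the following result.

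**Fact (Khachiyan et al., 2006).** Given a matroid by an independence oracle, and an element $u$, the circuits containing $u$ can be enumerated in incremental polynomial time.

Khachiyan et al. also enumerate the minimal sets spanning a fixed flat, and our recursion is in the spirit of that result. Here, however, each chosen neuron becomes a new target, and each target has its own matroid.

**Theorem 10.** On a tame instance, and in particular on every instance with $\epsilon=0$, Algorithm 1 prints exactly the $v$-minimal matches, each once, in incremental polynomial time. Its total time is $\mathrm{poly}(L,N_v)$. All simple matches can therefore be found in time $\mathrm{poly}(L,N)$, which is polynomial in $L$ when $k$ is bounded.

The dependence on the output cannot be avoided, since Wang et al. (Appendix D) give exact instances with superpolynomial $N$.

When $k=0$ there is no branching, and one least-squares fit of each neuron against the whole opposite layer is enough.

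**Algorithm 2.**

1. For each $u$, compute the projection $\sum_{w\in O_u}c_{uw}\mathbf z_w$ of $\mathbf z_u$ onto $\mathrm{span}(\mathbf z_{O_u})$, and the squared residual norm $r_u^2$. Mark $u$ *bad* if $r_u^2>\epsilon^2|\mathbf z_u|^2$.
2. For each $u$ and $w\in O_u$, with $\Gamma$ the Gram matrix of $O_u$, draw an arc $u\to w$ if
$$r_u^2+\frac{c_{uw}^2}{(\Gamma^{-1})_{ww}}>\epsilon^2|\mathbf z_u|^2.$$
3. For each $v$, compute the set of neurons reachable from $v$, including $v$. Print the distinct sets that contain no bad neuron.

**Theorem 11.** On a tame instance with $k=0$, Algorithm 2 prints exactly the simple matches, using $O(n^2d)$ arithmetic operations.

Neither algorithm needs to know $\theta$. Below the threshold, no comparable algorithm is likely to exist.

**Theorem 12.** Fix $\theta,\lambda,\epsilon$ as in Theorem 8, with $\epsilon$ rational. Consider only $\theta$-strongly linearly independent, $(\epsilon,\lambda)$-stable instances.

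1. Unless P = NP, no algorithm lists all simple matches in time $\mathrm{poly}(L,N)$.
2. Under the Exponential Time Hypothesis (ETH), no algorithm lists the $v$-minimal matches of a given $v$ in time $f(N_v)L^{h(N_v)}$, where $f,h$ are computable and $h(j)=o(j)$.

## 5 Conclusion

We determined the stability factor, as a function of $\theta$, at which subspace matches become tractable. At $1/\sin(\theta/2)$, minimal matches are governed by matroids and can be listed efficiently, with or without linear independence. Below it, matches encode arbitrary rule systems, and the general bound of Wang et al. is essentially the best possible under ETH.

Some questions remain. Our lower bounds take $\epsilon$ small in terms of $\theta$ and $\lambda$; what is the best factor as a function of both $\theta$ and $\epsilon$? Can Theorem 10 be strengthened to polynomial delay? Finally, for $\epsilon>0$ our algorithms assume tameness without testing it, and we have not measured how often trained networks satisfy it.

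## A Omitted Proofs in Section 3

Theorems 8 and 9 are proved in Appendix C.

**Proof of Lemma 4 (Half-Angle Lemma).** Let $W=\mathrm{span}(\mathbf z_{T_1\cap T_2})$ and $W_i=\mathrm{span}(\mathbf z_{T_i})\cap W^\perp$. Let $\mathbf z'$ be the projection of $\mathbf z$ onto $W^\perp$. Then
$$\mathrm{dist}(\mathbf z,W)=|\mathbf z'|,\qquad \mathrm{dist}(\mathbf z,\mathrm{span}(\mathbf z_{T_i}))=\mathrm{dist}(\mathbf z',W_i).$$
Let $\mathbf w_i$ be the projection of $\mathbf z'$ onto $W_i$. If some $\mathbf w_i$ is zero, then $\mathrm{dist}(\mathbf z',W_i)=|\mathbf z'|$ and the inequality holds. Assume both are nonzero.

Write $\mathbf w_1=\mathbf a+\mathbf w$ with $\mathbf a\in\mathrm{span}(\mathbf z_{T_1\setminus T_2})$ and $\mathbf w\in W$. Since $\mathbf w_1\perp\mathbf w$, we have $|\mathbf a|\ge|\mathbf w_1|$. Strong linear independence, applied to $T_1\setminus T_2$ and $T_2$, gives
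$$\mathrm{dist}(\mathbf w_1,\mathbb R\mathbf w_2)\ge\mathrm{dist}(\mathbf w_1,\mathrm{span}(\mathbf z_{T_2}))=\mathrm{dist}(\mathbf a,\mathrm{span}(\mathbf z_{T_2}))\ge|\mathbf a|\sin\theta\ge|\mathbf w_1|\sin\theta.$$
So the angle between $\mathbf w_1$ and $\mathbf w_2$ is at least $\theta$.

Let $\alpha_i\in[0,\pi/2)$ be the angle between $\mathbf z'$ and $\mathbf w_i$. The triangle inequality gives $\alpha_1+\alpha_2\ge\theta$. Hence
$$\max_i\mathrm{dist}(\mathbf z',W_i)=|\mathbf z'|\max_i\sin\alpha_i\ge|\mathbf z'|\sin(\theta/2).$$

For the last assertion, intersect the independent set and its two subsets with $O_u$. By $\theta$-separation the inequality applies, and bounds the distance from $\mathbf z_u$ to the span of the intersection by $\lambda_\theta\epsilon|\mathbf z_u|$. By stability, this distance is at most $\epsilon|\mathbf z_u|$. ∎

**Proof of Lemma 5 (Extension Lemma).** The listed family contains $\emptyset$. It is closed under subsets, because supersets of supporting sets are supporting. To check augmentation, take members $J,J'$ with $|J|<|J'|$, and put $T=J\setminus\{u\}$ and $T'=J'\setminus\{u\}$.

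Suppose $u\notin J$. If some $w\in T'$ has $\mathbf z_w\notin\mathrm{span}(\mathbf z_T)$, add $w$ to $J$. Otherwise $|T'|\le|T|<|J'|$. This forces $u\in J'$ and $|T'|=|T|$, so $T$ and $T'$ have the same span. Since $T'$ does not support $u$, neither does $T$, and we can add $u$ to $J$.

Suppose $u\in J$, so that $|J'|\ge|T|+2$. Choose $E\subseteq T'\setminus T$ such that $\mathbf z_{T\cup E}$ is a basis of $\mathrm{span}(\mathbf z_{T\cup T'})$. Then $|E|\ge|T'|-|T|\ge1$. We need some $w\in E$ such that $T\cup\{w\}$ does not support $u$.

- If $E$ contains distinct $w,w'$, then $T\cup\{w\}$ and $T\cup\{w'\}$ cannot both support $u$. Otherwise their intersection $T$ would support $u$, by Lemma 4.
- If $E=\{w\}$, then $|T'|=|T|+1$, so $u\in J'$. The set $T\cup\{w\}$ has the same span as $T'$, and hence does not support $u$.

So $M_u$ is a matroid. Finally, let $T\subseteq O_u$ have basis $T_0$. Then $T$ spans $u$ exactly when $T_0\cup\{u\}$ is dependent in $M_u$. This means that $T_0$, or equivalently $T$, supports $u$. ∎

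**Proof of Theorem 6 (Structure Theorem).** A maximal independent subset of a match has the same span as the match in each layer, so it is itself a match. In particular, every base pair $B$ is a match. By Lemma 4, the matches inside $B$ are closed under intersection. Intersecting those that contain $v$ gives $B(v)$, which proves part 1.

If $\mathbf z_v=\mathbf 0$, then $\{v\}$ is a match and part 2 is immediate. Let $\mathbf z_v\ne\mathbf 0$. Each $B(v)$ is $v$-minimal by its definition. Conversely, let $Z$ be $v$-minimal. A maximal independent subset of $Z$ containing $v$ is a match, so it equals $Z$. Thus $Z$ is independent and extends to a base pair $B$. Then $B(v)\subseteq Z$, and minimality gives $Z=B(v)$.

Let $k^*$ be the nullity of $S^*$. Deleting neurons does not increase nullity, so $k^*\le k$. Every base pair is obtained by removing $k^*$ neurons from $S^*$. There are therefore at most $\binom n{k^*}\le n^k$ base pairs, which proves part 3. ∎

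## B Omitted Proofs in Section 4

Theorem 12 is proved in Appendix C.

**Proof of Theorem 10.** The cases $v\notin S^*$ and $\mathbf z_v=\mathbf 0$ are immediate. Otherwise consider the recursion tree, with each node labelled by its argument $S$.

*Every node is independent.* The root is independent. Suppose $S$ is independent and a child $S\cup A$ is not. Extend $S\cap O_u$ to a basis of $(S\cap O_u)\cup A$. This gives a proper subset $A'\subsetneq A$ such that $S\cup A'$ supports $u$, contradicting the minimality of $A$.

*There are no dead ends.* The neuron $u$ in Step 2 lies in $S^*$, so $S^*\cap O_u$ supports it. Hence Step 3 finds at least one set $A$, and every such set is nonempty. All leaves are therefore matches, and every path has at most $n$ nodes.

*Every leaf is $v$-minimal.* Let $Z_0$ be a leaf and let $Z$ be a match with $v\in Z\subseteq Z_0$. We show that $Z$ contains every node on the path to $Z_0$. It contains the root. Suppose it contains $S$, and the next node is $S\cup A$, chosen for $u\in S$. Both $Z$ and $S\cup A$ support $u$ and lie in the independent set $Z_0$. By Lemma 4, their intersection $S\cup(A\cap Z)$ supports $u$. The minimality of $A$ gives $A\subseteq Z$. By induction, $Z=Z_0$.

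*Every $v$-minimal match $Z$ is a leaf.* Suppose a node $S\subseteq Z$ is not a match, and let $u$ be its chosen neuron. Since $Z$ supports $u$, some set $A$ in Step 3 lies inside $Z$. We can thus descend from the root to a leaf contained in $Z$. By minimality, this leaf equals $Z$.

*No match is printed twice.* Suppose two paths end in the same set $Z$ and separate at $S$, through children $S\cup A$ and $S\cup A'$. Lemma 4, applied inside $Z$, shows that $S\cup(A\cap A')$ supports $u$. Minimality gives $A=A\cap A'=A'$, a contradiction.

*Running time.* At a node $S$ with chosen neuron $u$, put $I=S\cap O_u$. Let $M$ be obtained from $M_u$ by restricting to $(S^*\cap O_u)\cup\{u\}$ and contracting $I$. By Lemma 5, a set $A$ spans $u$ in $M$ if and only if $S\cup A$ supports $u$. So the sets in Step 3 are the sets $C\setminus\{u\}$, for the circuits $C$ of $M$ through $u$.

A set is independent in $M$ exactly when its union with $I$ is independent in $M_u$. Testing this requires a rank computation and a comparison of rational squared distances, both of which take polynomial time. The Fact in Section 4 therefore applies.

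Run the recursion depth first, pausing each circuit enumeration while its current child is explored. Since there are no dead ends, every node visited up to the $j$th output lies on the path to one of the first $j$ leaves. There are at most $jn$ such nodes, and each has requested at most $j+1$ circuits. The same bounds hold up to termination if there are fewer than $j$ leaves. The time used is thus $\mathrm{poly}(L,j)$.

Running the algorithm for every $v$ and removing duplicates lists the simple matches in time $\mathrm{poly}(L,N)$. Theorem 6 gives $N\le n^{k+1}$. ∎

**Proof of Theorem 11.** The squared distance from $\mathbf z_w$ to the span of the other vectors of its layer is $1/(\Gamma^{-1})_{ww}$. By Pythagoras,
$$\mathrm{dist}(\mathbf z_u,\mathrm{span}(\mathbf z_{O_u\setminus\{w\}}))^2=r_u^2+\frac{c_{uw}^2}{(\Gamma^{-1})_{ww}}.$$
So $u\to w$ is an arc exactly when $O_u\setminus\{w\}$ fails to support $u$.

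If a set supports $u$, then $u$ is not bad and the set contains every out-neighbor of $u$. Conversely, suppose $u$ is not bad. Its out-neighborhood is the intersection of $O_u$ with all the sets $O_u\setminus\{w\}$ that support $u$. Since $O_u$ is independent, repeated use of Lemma 4 shows that this intersection supports $u$.

The matches are therefore the sets that are closed under arcs and contain no bad neuron. Hence the set reachable from $v$ is the unique $v$-minimal match if it contains no bad neuron, and otherwise no match contains $v$.

All inner products cost $O(n^2d)$ operations. The two inverses, the coefficients, the graph searches and the removal of duplicates cost $O(n^3)$. Since $k=0$, we have $n\le2d$, so the total is $O(n^2d)$. ∎

## C Instances below the Stability Threshold

**Proof of Theorem 8 (Realization Theorem).** We start with two identical layers and perturb one of them. The first-order term of the perturbation encodes the rules.

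*Step 1: the unperturbed vectors.* If $\theta=\pi/2$, let $\varphi=\pi/2$. Otherwise choose $\varphi\in(\theta,\pi/2)$ with rational sine and cosine and with $\lambda_\varphi>\lambda$. This is possible because rational points are dense on the unit circle. Put $s=\sin\varphi$ and $\mu=\lambda_\varphi>\lambda$, and fix an integer $K\ge(\mu+1)/s$. All implied constants below depend only on $\varphi$ and $K$, and not on the rule system.

Each rule $r:a_0\to a_1\vee a_2$ gets three *ports* $(r,0),(r,1),(r,2)$, labelled $a_0,a_1,a_2$. Let $P$ be the set of all $3m$ ports, and let $(\mathbf e_p)$ be the standard basis of $\mathbb R^P$. Define
$$\mathbf f_{r,0}=\mathbf e_{r,0},\qquad \mathbf f_{r,1}=\mathbf e_{r,1},\qquad \mathbf f_{r,2}=\cos\varphi\,\mathbf e_{r,1}+\sin\varphi\,\mathbf e_{r,2}.$$
The matrix $F$ with these columns is block diagonal with identical invertible blocks, so $\|F\|$ and $\|F^{-1}\|$ are $O(1)$. Each $\mathbf f_p$ is a unit vector at distance at least $s$ from the span of the others.

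This family is $\varphi$-strongly linearly independent. Indeed, let $\mathbf a,\mathbf b$ lie in the spans of disjoint subfamilies. Their components in block $r$ satisfy $|\langle\mathbf a_r,\mathbf b_r\rangle|\le\cos\varphi\,|\mathbf a_r||\mathbf b_r|$, because $\mathbf f_{r,1},\mathbf f_{r,2}$ is the only pair there that can be non-orthogonal. Summing over $r$ and applying Cauchy–Schwarz gives $|\langle\mathbf a,\mathbf b\rangle|\le\cos\varphi\,|\mathbf a||\mathbf b|$.

*Step 2: the direction of the perturbation.* For each variable, arrange the ports carrying its label in a path. Write $p\sim q$ for neighbors on a path, and choose signs $\sigma_{pq}=-\sigma_{qp}\in\{\pm1\}$. Set
$$\mathbf h_{r,0}=\frac{\mathbf f_{r,1}+\mathbf f_{r,2}}s,\qquad \mathbf h_{r,1}=\mathbf h_{r,2}=-\mathbf f_{r,0},\qquad \mathbf g_p=\mathbf h_p+K\sum_{q\sim p}\sigma_{pq}\mathbf f_q.$$
Define the matrix $D$ by $\mathbf g_p=\sum_qD_{qp}\mathbf f_q$. Its absolute row and column sums are at most $2K+2/s$, so $\|D\|=O(1)$. If $\varphi=\pi/2$, then $F$ is the identity and $D$ is skew-symmetric.

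Say that $T\subseteq P$ *serves* $p$ if

- (a) $p\in T$;
- (b) every $q\sim p$ lies in $T$; and
- (c) when $p=(r,0)$, at least one of $(r,1),(r,2)$ lies in $T$.

Put $\rho_p(T)=\mathrm{dist}(\mathbf g_p,\mathrm{span}(\mathbf f_T))$.

**Claim 13.** *Let $p\in T$. If $T$ serves $p$, then $\rho_p(T)\le1$. Otherwise $\rho_p(T)\ge\mu$.*

To prove the claim, suppose first that some $q\sim p$ is missing from $T$. Since $|D_{qp}|\ge K-1/s$,
$$\rho_p(T)\ge|D_{qp}|\,\mathrm{dist}(\mathbf f_q,\mathrm{span}(\mathbf f_{P\setminus\{q\}}))\ge Ks-1\ge\mu.$$
If instead (b) holds, then $\rho_p(T)=\mathrm{dist}(\mathbf h_p,\mathrm{span}(\mathbf f_T))$, and there are three cases.

- If $p$ is $(r,1)$ or $(r,2)$, the distance is at most $|\mathbf h_p|=1$.
- If $p=(r,0)$ and (c) holds, the distance is at most $1$, since $\mathbf h_p$ has distance $\sin\varphi/s=1$ from each of the lines $\mathbb R\mathbf f_{r,1}$ and $\mathbb R\mathbf f_{r,2}$.
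- If $p=(r,0)$ and (c) fails, then $\mathbf h_p$ is orthogonal to $\mathrm{span}(\mathbf f_T)$. The distance is $|\mathbf h_p|=2\cos(\varphi/2)/\sin\varphi=\mu$.

This proves the claim.

*Step 3: the instance.* For a small rational $t>0$, take the Cayley transform
$$Q=(\mathrm{Id}-tD/2)^{-1}(\mathrm{Id}+tD/2),\qquad R=FQF^{-1}.$$
For each port $p$, create neurons $x_p\in\mathcal X$ and $y_p\in\mathcal Y$ with
$$\mathbf z_{x_p}=\mathbf f_p,\qquad \mathbf z_{y_p}=R\mathbf f_p.$$
In operator norm, $Q^{\pm1}=\mathrm{Id}\pm tD+O(t^2)$. Therefore
$$R^{\pm1}=\mathrm{Id}+O(t),\qquad R^{\pm1}\mathbf f_p=\mathbf f_p\pm t\mathbf g_p+O(t^2).\tag{1}$$

If $\theta=\pi/2$, then $R=Q$ is orthogonal and both layers are orthonormal. If $\theta<\pi/2$, then $R$ turns every nonzero vector by an angle $O(t)$, so $\mathcal Y$ is $(\varphi-O(t))$-strongly linearly independent. In both cases the instance is $\theta$-strongly linearly independent for small $t$.

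*Step 4: stability.* Fix $p\in P$ and $T\subseteq P$. Let $\delta$ be either of the two relative distances
$$\frac{\mathrm{dist}(R\mathbf f_p,\mathrm{span}(\mathbf f_T))}{|R\mathbf f_p|},\qquad \mathrm{dist}(\mathbf f_p,R\,\mathrm{span}(\mathbf f_T)).$$
These are all the distances that occur in the definition of stability. In the first, $|R\mathbf f_p|=1+O(t)$. In the second, applying $R^{-1}$ changes the distance by a factor $1+O(t)$. So by (1), in both cases,
$$\delta=(1+O(t))\,\mathrm{dist}\big(\mathbf f_p\pm t\mathbf g_p+O(t^2),\ \mathrm{span}(\mathbf f_T)\big).$$
Since $|\mathbf g_p|=O(1)$, this equals $t\rho_p(T)+O(t^2)$ if $p\in T$, and is at least $s-O(t)$ if $p\notin T$. By Claim 13, there is a constant $C$ such that, for small $t$,
$$\delta\le t+Ct^2\ \text{ if $T$ serves $p$},\qquad \delta\ge\mu t-Ct^2\ \text{ otherwise}.$$

Fix $\lambda/\mu<\beta_1<\beta_2<1$, and choose a rational $t\in[\beta_1\epsilon,\beta_2\epsilon]$. For $\epsilon$ below some $\epsilon_0(\theta,\lambda)$, all the smallness conditions on $t$ hold, and
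$$t+Ct^2\le\beta_2\epsilon+C\epsilon^2\le\epsilon,\qquad \mu t-Ct^2\ge\mu\beta_1\epsilon-C\epsilon^2>\lambda\epsilon.$$
Hence the instance is $(\epsilon,\lambda)$-stable, and $\delta\le\epsilon$ exactly when $T$ serves $p$.

*Step 5: the matches.* The set $\{x_p:p\in T\}\cup\{y_p:p\in T'\}$ is a match if and only if $T'$ serves every port of $T$ and $T$ serves every port of $T'$. Condition (a) says that $T=T'$. Condition (b) says that $T$ consists of all the ports of some set $U$ of variables. Condition (c) says that $U$ is a model. So we may take
$$G_a=\{x_p,y_p: p\text{ has label }a\}.$$

For fixed parameters, $\sin\varphi$, $\cos\varphi$, $K$ and $t$ are fixed rationals. The matrix $R$ is then computed in polynomial time by Gaussian elimination. ∎

**Proof of Theorem 9.** Apply Theorem 8 to the $m=n/6$ rules $w\to a_i\vee b_i$, where the variables $w,a_i,b_i$ are all distinct. A $w$-minimal model consists of $w$ and one variable from each pair. Thus $N_v=2^m$ for $v\in G_w$. ∎

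**Proof of Theorem 12, part 1.** The following system is Babin's (2026) construction in complemented form. We add one variable per clause so that each rule has two alternatives, and we verify the properties needed here.

Take a 3-CNF formula on $\xi_1,\dots,\xi_\nu$, with a nonempty list of clauses $\ell_{j1}\vee\ell_{j2}\vee\ell_{j3}$. The variables of the rule system are the $2\nu$ literals and new variables $w$, $c_j$ and $g_{j,i}$ for $0\le i\le\nu$. For every clause $j$ and every $1\le i\le\nu$, the rules are
$$g_{j,0}\to\ell_{j1}\vee c_j,\qquad c_j\to\ell_{j2}\vee\ell_{j3},\qquad w\to g_{j,\nu}\vee g_{j,\nu},$$
$$g_{j,i}\to g_{j,i-1}\vee\xi_i,\qquad g_{j,i}\to g_{j,i-1}\vee\bar\xi_i.$$

A literal has one minimal model, and $c_j$ has at most two. Let a model $U$ contain $g_{j,i}$, and let $i'$ be least such that $g_{j,i'},\dots,g_{j,i}$ all lie in $U$.

- If $i'\ge1$, then $U$ contains the model $\{g_{j,i'},\dots,g_{j,i},\xi_{i'},\bar\xi_{i'}\}$.
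- If $i'=0$, then $U$ contains a model consisting of $g_{j,0},\dots,g_{j,i}$ and one of $\{\ell_{j1}\}$, $\{c_j,\ell_{j2}\}$, $\{c_j,\ell_{j3}\}$.

So there are at most $\nu+3$ models that are $g_{j,i}$-minimal.

Now let a model $U$ contain $w$, and hence every $g_{j,\nu}$. Call $U$ *consistent* if it contains no pair $\xi_i,\bar\xi_i$. If $U$ is inconsistent, let $i$ be the largest index of such a pair. Descending each chain shows that $U$ contains the model
$$\{w,\xi_i,\bar\xi_i\}\cup\{g_{j,i'}:\text{all }j,\ i'\ge i\}.$$
Hence at most $\nu$ of the $w$-minimal models are inconsistent.

If $U$ is consistent, it contains every $g_{j,0}$ and so a literal of every clause. The formula is then satisfiable. Conversely, a satisfying assignment gives a consistent model: take its true literals, $w$, all $g_{j,i}$, and those $c_j$ for which $\ell_{j2}$ or $\ell_{j3}$ is true. Thus a consistent $w$-minimal model exists if and only if the formula is satisfiable.

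Apply Theorem 8. If the formula is unsatisfiable, the counts above bound $N$ by an explicit polynomial $N_0$ in the size of the formula. Run the supposed algorithm for the time it is allowed on instances with $N\le N_0$. If it does not halt, the formula is satisfiable. If it halts, check whether its output includes a match whose model is consistent and contains $w$. This decides 3-SAT in polynomial time. ∎

**Proof of Theorem 12, part 2.** Kavvadias et al. (2000) proved the NP-hardness of finding one more maximal model of a Horn formula. We need a parameterized statement of this kind.

In Multicolored Independent Set, a graph $H$ is given with its vertices partitioned into nonempty classes $V_1,\dots,V_\kappa$. The question is whether some independent set of vertices meets every class. Under ETH, this cannot be decided in time $f(\kappa)|H|^{o(\kappa)}$ for any computable $f$ (Chen et al., 2006; Cygan et al., 2015, Chapter 14).

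Take as variables the vertices of $H$ and $c_1,\dots,c_{\kappa+1}$, with the rules
$$c_i\to a\vee c_{i+1}\quad(1\le i\le\kappa,\ a\in V_i),\qquad c_{\kappa+1}\to a\vee b\quad(ab\text{ an edge}).$$
The sets $U_i=\{c_1,\dots,c_i\}\cup V_i$, for $1\le i\le\kappa$, are pairwise incomparable models.

Let a model contain $c_1$. If $c_{i+1}$ is the first of $c_1,\dots,c_{\kappa+1}$ that it omits, then it contains $U_i$. If it omits none, its vertices form a vertex cover of $H$. Conversely, every vertex cover together with all the $c_i$ is a model.

It follows that each $U_i$ is $c_1$-minimal. A further $c_1$-minimal model exists exactly when some model contains $c_1$ but no $U_i$. This happens exactly when some vertex cover misses a vertex of every class, that is, when $H$ is a yes-instance.

Apply Theorem 8 and take $v\in G_{c_1}$. Then $L=|H|^{O(1)}$, and $N_v=\kappa$ if and only if $H$ is a no-instance. Run the supposed algorithm for $f(\kappa)L^{h(\kappa)}$ steps, and answer "no" exactly when it halts with $\kappa$ distinct matches. This decides the problem in time $f'(\kappa)|H|^{o(\kappa)}$ for a computable $f'$, contradicting ETH. ∎
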